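# Sharp Trade-offs between Precision, Width and Depth for Quantized Strong Lottery Tickets

Claude

*Autonomous unpublished manuscript*

## Abstract

The Strong Lottery Ticket Hypothesis (SLTH) says that a large random network can be pruned, with no training, into a copy of any sufficiently small network. Its known quantized versions either let the precision of the random weights grow with that of the target, or use binary weights at a substantial cost in width or depth. We determine how much precision is needed. Consider a random ReLU network with $p$-bit weights, depth $D$ and width $w$, with at least logarithmic overparameterization. On nonnegative inputs, it contains an exact copy of every $b$-bit network of depth $\ell<D$ and width $d$ if and only if
$$\ell b\le Dp+(D-1)\log_2\frac wd+\frac{D-\ell}{2}\log_2 d,$$
up to an additive $O(D)$, that is, up to a constant factor in the width. The lower bound holds even if the $p$-bit weights are chosen freely. We also find the precision threshold for approximation. In particular, the optimal width for $\epsilon$-approximating a layer by two random layers of precision $\delta$ is $\Theta(d\log(1/\epsilon)+\delta^2\sqrt d/\epsilon)$, for every precision from binary to continuous. The main tools are an exact random subset sum theorem in $\mathbb Z^d$ and a volume bound for ReLU networks.

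## 1 Introduction

Pruning and quantization are two standard ways of reducing the cost of a neural network. The Strong Lottery Ticket Hypothesis (SLTH) concerns the power of the first: it predicts that a random network already has subnetworks that imitate any smaller target. Pensia et al. [2020] proved this with twice the depth and a logarithmic overhead in width, by a reduction to the Random Subset Sum Problem (RSSP).

Kumar and Natale [2025, 2026] carried this argument over to weights on a grid of spacing $\delta$. Their second paper treats exact and approximate representation in one framework. There the target and the random network share a grid, and error $\epsilon$ comes with a spacing $\delta=O(\epsilon/(\ell d^2))$, where $\ell$ and $d$ are the depth and width of the target. Larger targets thus call for more bits. At the other extreme, binary random networks are known to contain tickets if they are polynomially wider [Diffenderfer and Kailkhura, 2021] or logarithmically deeper [Sreenivasan et al., 2021]. Parameter counting, the usual source of lower bounds, does not see the precision of the random weights at all. This leaves a basic question open: how precise must the random weights be, and at what rate can width and depth replace missing bits?

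| Result | Random weights | Depth | Order of width |
|---|---|---|---|
| Pensia et al. [2020] | real | $2\ell$ | $d\log(d\ell/\epsilon)$ |
| Diffenderfer and Kailkhura [2021] | binary | $2\ell$ | $\ell d^{3/2}/\epsilon+\ell d\log(\ell d)$ |
| Sreenivasan et al. [2021] | binary | $O(\ell\log(d\ell/\epsilon))$ | $d\log^2(d\ell/\epsilon)$ |
| Kumar and Natale [2026] | $\delta=O(\epsilon/(\ell d^2))$ | $2\ell$ | $d\log(d\ell/\epsilon)$ |
| Corollary 1 | any $\delta$, or binary | $2\ell+1$ | $d\log(\ell/\epsilon)+\ell\delta^2\sqrt d/\epsilon$ |
| Theorem 4 | any $\delta$, or binary | $O\big(\ell+\frac{\log(1/\epsilon)}{\log(d/\delta)}\big)$ | $d\log(d/\epsilon)+\ell$ |

*Table 1: Guarantees for $\epsilon$-approximation with constant success probability. The binary results and ours allow one global scale factor. Our depths include one layer that is needed only for signed inputs.*

**Our contributions.** We answer this question with matching upper and lower bounds, at every width above the usual logarithmic overparameterization.

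**Theorem (informal version of Theorem 2).** *Let a random network have depth $D>\ell$, width $w\ge Cd\,(b+p+\log(dD))$, and integer weights of magnitude at most $2^p$. On nonnegative inputs, it contains every network of depth $\ell$ and width $d$ with integer weights of magnitude at most $2^b$ if and only if, up to an additive $O(D)$,*
$$\ell b\le Dp+(D-1)\log\frac wd+\frac{D-\ell}2\log d .$$

Each layer supplies $p$ bits, each hidden layer supplies $\log(w/d)$ more, and each layer beyond the depth of the target supplies a further $\frac12\log d$. This law and its approximate counterparts have three consequences.

1. **Wider targets need fewer bits.** A random binary network of depth $2\ell$ and width $O(d\log(d\ell))$ contains exact copies of all networks with integer weights up to $\sqrt d$. For $\epsilon$-approximating a layer by two layers, binary weights are as good as real ones whenever $\epsilon\ge1/\sqrt d$.
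2. **Pruning matches free choice of weights.** Our precision lower bounds apply to all networks over the given alphabet. Choosing the weights, by training or otherwise, moves the threshold by at most a constant factor in width.
3. **Exact and approximate representation differ in deep networks.** Exact representation pays for the missing bits in every layer. Approximation pays for them once (Theorem 4).

**Paper organization.** Section 2 reviews related work. Section 3 proves the subset sum theorem in $\mathbb Z^d$. Section 4 states the SLTH results and gives the exact construction. Section 5 proves the lower bounds, and Section 6 concludes. The remaining proofs are in Appendices A and B.

## 2 Related Work

The Lottery Ticket Hypothesis is due to Frankle and Carbin [2019], and its strong form was suggested by experiments such as those of Ramanujan et al. [2020]. Malach et al. [2020] proved it with polynomial overparameterization. Orseau et al. [2020] and Pensia et al. [2020] made the dependence on $1/\epsilon$ logarithmic, and the latter proved the counting bound that we reuse in Theorem 3(c). Burkholz [2022] reduced the depth to $\ell+1$ by keeping several copies of each target neuron, an idea that we also use. The closest works to ours are the four quantized and binary results discussed above.

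Approximation theory has studied how depth compensates for low precision when the weights are designed [Ding et al., 2019; Güntürk and Li, 2021; Ou et al., 2024; Soltanalian, 2026]. The fact that an integer network maps integers to integers is used for lower bounds by Sreenivasan et al. [2021] and Ou et al. [2024]. We combine it with a volume argument, which gives the correct dependence on $d$.

**Subset Sum Problem.** Lueker [1998] showed that $O(\log(1/\epsilon))$ uniform samples have subset sums that are $\epsilon$-dense in an interval. His volume-growth argument was simplified by da Cunha et al. [2023] and discretized by Kumar and Natale [2026]. Becchetti et al. [2022] study approximation of vectors. Hoberg and Rothvoss [2019] and Franks and Saks [2020] balance random integer vectors down to the lattice scale, using polynomially many vectors. Our gain of $\sqrt d$ per layer comes from the geometry of Kashin [1977], which Lyubarskii and Vershynin [2010] applied to quantization: a redundant frame represents every vector with uniformly small coefficients.

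## 3 Discrete Random Subset Sum in High Dimension

Logarithms are in base 2, and $c,C,C_0,\dots$ are positive absolute constants. We write $\|\cdot\|$ for the Euclidean norm and the operator norm. For integers $M,\rho\ge1$, let $\mu_M$ be uniform on $\{-M,\dots,M\}$, and let $\mu_\rho^+$ be the law of $\max\{0,X\}$ for $X\sim\mu_\rho$.

We need three tools. The first is a scalar result for products. A single product does not dominate a multiple of the uniform distribution, since it never equals a prime larger than $\max\{\rho,M\}$. Its proof therefore works with pairs of products.

**Lemma 1.** *Let $m_i\sim\mu_M$ and $u_i\sim\mu_\rho^+$, $i\le n$, be independent. Let $\Delta\ge0$ be an integer and $n\ge C_1\log(2+\frac{\rho M}{\Delta+1})$. With probability at least $1-e^{-c_1n}$, every integer $z$ with $|z|\le c_1n\rho M$ is within $2\Delta$ of a subset sum of the $m_iu_i$.*

The second tool solves the fractional problem for vectors.

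**Lemma 2.** *Let $m_i\sim\mu_M$, and let $\mathbf u_i\in\mathbb Z^s$ have entries of law $\mu_\rho^+$, all independent, $i\le n$. If $n\ge C_2s$, then with probability at least $1-e^{-c_2n}$ every $\mathbf a\in\mathbb R^s$ with $\|\mathbf a\|\le c_2n\rho M$ equals $\sum_iy_im_i\mathbf u_i$ for some $\mathbf y\in[0,1]^n$.*

Both lemmas are proved in Appendix A. The third tool is the Gram–Schmidt walk, restated with values $\{0,1\}$ in place of $\pm1$.

**Lemma 3 (Bansal et al. [2019]).** *Let $\mathbf v_1,\dots,\mathbf v_n\in\mathbb R^s$ have norm at most $\tau$, and let $\mathbf y\in[0,1]^n$. There is a random $\boldsymbol\xi\in\{0,1\}^n$ such that $\mathbf e=\sum_i(y_i-\xi_i)\mathbf v_i$ satisfies*
$$\mathbb E\exp\langle\boldsymbol\theta,\mathbf e\rangle\le\exp(5\tau^2\|\boldsymbol\theta\|^2)\quad\text{for all }\boldsymbol\theta\in\mathbb R^s.$$
*In particular, $\mathbb E\|\mathbf e\|^2\le10\tau^2s$.*

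Dense vectors reach distant targets but leave a large rounding error. Sparse vectors do the opposite. Pruning lets us choose supports, so we use all dyadic sizes. Fix $K=\lceil\max\{C_2,8/c_2\}\rceil$.

**Definition 1.** Let $d$, $k\ge4$ and $s_0\le d$ be powers of two, and let $w=kd$. For each power of two $s\le d$, split $[d]$ into consecutive *blocks* of size $s$. A *dictionary of level $\rho$* consists of the following groups of vectors in $\mathbb Z_{\ge0}^d$:

- $w/4$ vectors supported on $[d]$;
- $Ks$ vectors supported on each block of size $s$, for $s_0\le s<d$;
- $k/4$ vectors supported on each single coordinate.

The entries on these supports are independent with law $\mu_\rho^+$. Unless stated otherwise, the cut-off $s_0$ is the largest power of two not exceeding $\min\{d,c_1k/16\}$.

A dictionary has $w/2+Kd\log(d/s_0)$ vectors. This is at most $w$ when $k\ge2K\log(d/s_0)$.

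**Theorem 1.** *There are constants $C$ and $0<\gamma\le\min\{c_1,c_2/4\}$ with the following property. Let $\Delta\ge0$ be an integer and $k\ge C\log(2d+\frac{\rho M}{\Delta+1})$. Let $(\mathbf u_i)$ be a dictionary of level $\rho$, and let $m_i\sim\mu_M$ be independent of it and of each other. With probability at least $1-e^{-\gamma k}$, for every $\mathbf a\in\mathbb Z^d$ with $\|\mathbf a\|\le\gamma w\rho M$ there is a set $S$ such that*
$$\Big\|\mathbf a-\sum_{i\in S}m_i\mathbf u_i\Big\|_\infty\le2\Delta .$$

For $\Delta=0$, every lattice point of the ball is hit. The radius is optimal up to a constant, since no coordinate of a subset sum exceeds $w\rho M$.

*Proof.* **Step 1: The good event.** Apply Lemma 2 to each group of the first two kinds, and Lemma 1 to each group of the third kind. There are at most $4d$ groups. Groups of the second kind occur only if $s_0<d$, and then $s_0\ge c_1k/32$. So each group fails with probability at most $e^{-ck}$. For $C$ large and $\gamma$ small, all succeed with probability at least $1-e^{-\gamma k}$.

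**Step 2: Descent through the blocks.** Measure lengths in units of $\rho M$. A vector $m_i\mathbf u_i$ supported on a block of size $s$ has norm at most $\sqrt s$. By Lemma 3, a fractional combination of such vectors can be rounded to a subset sum with error at most $\sqrt{10}\,s\le4s$.

Represent $\mathbf a$ fractionally by the first group, and round. The residual has norm at most $4d$. Now let $s\ge s_0$, and suppose that the residual has norm at most $8s$ on every block of size $2s$. On every block of size $s$ its norm is then at most $8s\le c_2Ks$. The group of that block represents it fractionally, and rounding leaves norm at most $4s$. We continue down to $s=s_0$.

**Step 3: The last digits.** In the original units, the residual is now an integer vector with entries at most $4s_0\rho M\le c_1(k/4)\rho M$ in absolute value. Lemma 1 corrects each entry to within $2\Delta$. ∎

## 4 Quantization and SLTH

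Let $\sigma$ be the ReLU. The *random network* of depth $D$, width $w$ and alphabet $M$ is
$$g(\mathbf x)=\mathbf G_D\,\sigma(\mathbf G_{D-1}\cdots\sigma(\mathbf G_1\mathbf x)).$$
It has $d$ inputs, $d$ outputs, $w$ neurons in each hidden layer, and independent weights of law $\mu_M$. A *pruning* $\hat g$ is obtained by setting some weights to zero. Dividing the weights by $M$ gives the grid of precision $\delta=1/M$ in $[-1,1]$. An *$M$-network* is any network of this shape with weights in $\{-M,\dots,M\}$.

**Definition 2.** Consider targets $f(\mathbf x)=\mathbf W_\ell\,\sigma(\cdots\sigma(\mathbf W_1\mathbf x))$ with $d\times d$ matrices; narrower layers are padded with zeros. The class $\mathcal Q_{\ell,d,B}$ consists of those with entries in $\{-B,\dots,B\}$. The class $\mathcal F_{\ell,d}$ consists of those with real entries and all $\|\mathbf W_i\|\le1$. A network $\hat g$ *$\epsilon$-approximates* $f$ if, for some $\lambda>0$,
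$$\|f(\mathbf x)-\lambda\hat g(\mathbf x)\|\le\epsilon\quad\text{for all }\mathbf x\ge0\text{ with }\|\mathbf x\|\le1.$$

The scale $\lambda$ is the one used in the binary SLTH results. In our upper bounds it depends only on the parameters. In our lower bounds it may depend on the target.

Define the *bit budget*
$$\mathcal B=D\log M+(D-1)\log\frac wd+\frac{D-\ell}2\log d .$$

**Theorem 2 (exact representation).** *Let $D\ge\ell+1$ and $0<\eta\le1/2$.*

*(a) Suppose that $w\ge Cd\log(BMdD/\eta)$ and $\ell\log B\le\mathcal B-CD$. With probability at least $1-\eta$, every $f\in\mathcal Q_{\ell,d,B}$ equals a pruning of $g$ on $\mathbb R_{\ge0}^d$. If $\ell\log B\le\mathcal B-CD-\frac12\log d$, the same holds on all of $\mathbb R^d$.*

*(b) Suppose that $d\ge3$ and $\ell\log B>\mathcal B+2D$. Then some $f\in\mathcal Q_{\ell,d,B}$ is not a multiple of any $M$-network on $\mathbb R^d_{\ge0}$.*

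In the approximation results we assume $d,D\ge2$, $0<\epsilon\le1/100$ and $0<\eta\le1/2$. Put
$$\Phi_D=\frac{\sqrt d}{M}\Big(\frac1{M\epsilon}\Big)^{1/(D-1)},\qquad\Gamma=\frac{Mw}{\sqrt d}.$$

**Theorem 3 (approximating a layer).**

*(a) If $w\ge C\big(d\log\frac D{\epsilon\eta}+\Phi_D\big)$, then with probability at least $1-\eta$ every $f\in\mathcal F_{1,d}$ is $\epsilon$-approximated by a pruning of $g$.*

*(b) If $w<\Phi_D/32$, then for every $\ell$ some $f\in\mathcal F_{\ell,d}$ is not $\epsilon$-approximated by any $M$-network.*

*(c) If $D=2$ and $w<cd\log(1/\epsilon)$, then for every value of the weights some $f\in\mathcal F_{1,d}$ is not $\epsilon$-approximated by any pruning of $g$.*

For $D=2$ and constant $\eta$, the optimal width is therefore $\Theta(d\log(1/\epsilon)+\delta^2\sqrt d/\epsilon)$.

**Theorem 4 (approximating a deep network).** *Let $w\ge Cd\log(d/\epsilon)$ and $w\ge D$. If*
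$$D\ge\frac{\log(1/\epsilon)}{\log(\Gamma/C_0)}+5\ell+7,$$
*then with probability at least $1-1/w$ every $f\in\mathcal F_{\ell,d}$ is $\epsilon$-approximated by a pruning of $g$. If $D<\log(1/\epsilon)/\log(32\Gamma)$, then some $f\in\mathcal F_{\ell,d}$ is not $\epsilon$-approximated by any $M$-network.*

**Remark 1.** The results for $M=1$ hold for random $\pm1$ weights, since deleting each such weight with probability $1/3$ produces the law $\mu_1$.

**Remark 2.** Every layer but the first receives nonnegative inputs. The approximate upper bounds extend to the whole unit ball with one extra layer. Theorem 3(a) also holds for weights uniform on $[-1,1]$, with $\Phi_D=0$. Appendix B proves both claims.

### 4.1 The Exact Construction

Throughout the constructions, we increase $d$ to a power of two and discard neurons so that $k=w/d$ is a power of two. Added coordinates are identically zero, and we give them fictitious independent weights. This changes $d$ and $k$ by constant factors, and $\mathcal B$ by $O(D)$. Put $\kappa=\gamma kM/2$, which is at least 1 for large $k$.

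The idea is to make each hidden layer look like a first layer whose weights come from a larger alphabet. Let $\mathbf h=\mathbf h(\mathbf x)\in\mathbb R^d_{\ge0}$. A hidden layer is

- *mixing for $\mathbf h$ at level $\rho$* if its neurons output $\langle\mathbf u_i,\mathbf h\rangle$, where $(\mathbf u_i)$ is a dictionary of level $\rho$;
- *diagonal for $\mathbf h$ at level $\rho$* if its neurons output $u_{ji}h_j$ for $j\le d$ and $i\le k$, where the $u_{ji}\sim\mu_\rho^+$ are independent.

Unused neurons are disconnected.

On nonnegative inputs, the first layer becomes mixing for $\mathbf x$ at level $M$ if we keep its positive weights on the prescribed supports. On signed inputs, it becomes diagonal for $(\sigma(\mathbf x),\sigma(-\mathbf x))$ at level $M$. To achieve this, a neuron assigned to $\sigma(\pm x_j)$ keeps only its weight from $x_j$, and only if that weight has sign $\pm$.

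For later layers we draw the coefficients $u$ ourselves, independently of $g$, and prune so as to realize them. The existence of suitable prunings is an event about $g$ alone. So it suffices to bound the failure probability over $g$ and these coefficients jointly.

**Lemma 4 (one neuron).** *Let a layer be mixing or diagonal for $\mathbf h$ at level $\rho$, with $k\ge C\log(2d\rho M)$. Fix a neuron of the next layer. With probability at least $1-e^{-ck}$, its incoming weights can be pruned to give the pre-activation $\langle\mathbf a,\mathbf h\rangle$ for every $\mathbf a\in\mathbb Z^d$ with*
$$\|\mathbf a\|\le2\kappa d\rho\quad\text{(mixing)},\qquad\|\mathbf a\|_\infty\le2\kappa\rho\quad\text{(diagonal)}.$$
*The event depends only on the coefficients $u$ and the incoming weights, and not on $\mathbf h$.*

*Proof.* Take $\Delta=0$. In the mixing case apply Theorem 1. In the diagonal case apply Lemma 1 to each coordinate and take a union bound. ∎

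*Proof of Theorem 2(a).* For signed inputs, replace $\mathbf x$ by $(\sigma(\mathbf x),\sigma(-\mathbf x))$ and $\mathbf W_1$ by $[\mathbf W_1,-\mathbf W_1]$. This doubles $d$ and changes $\mathcal B$ by $O(D)$.

We assign a type and a level to each hidden layer, without reference to $f$. All levels will be at most $MB^2\sqrt d$. Lemma 4 then holds at all neurons with probability at least $1-Dwe^{-ck}\ge1-\eta$, and we work on this event.

**Step 1: Two kinds of moves.** Say that a layer has *reach* $r\ge1$ if every neuron of the next layer can realize every integer form $\langle\mathbf a,\mathbf h\rangle$ with $\|\mathbf a\|_\infty\le r$. At level $\rho$, a mixing layer has reach $2\kappa\sqrt d\,\rho$ and a diagonal layer has reach $2\kappa\rho$. After a layer of reach $r$, we can build the next one in two ways.

- An *extra move* makes it mixing for the same $\mathbf h$, at level $\lfloor r\rfloor$. The forms are nonnegative, so the ReLU does not change them. The new layer has reach $\kappa\sqrt d\,r$.
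- A *target move* requires $r\ge B$. Let $\mathbf W$ be the next target matrix, with rows $\mathbf w_j$. Give neuron $(j,i)$ the pre-activation $u_{ji}\langle\mathbf w_j,\mathbf h\rangle$, with coefficients of level $\lfloor r/B\rfloor$. Since $u_{ji}\ge0$, the new layer is diagonal for $\sigma(\mathbf W\mathbf h)$. It has reach $\kappa r/B$.

We must make $\ell-1$ target moves and end with reach at least $B$. The output layer then applies $\mathbf W_\ell$.

**Step 2: The budget.** The first layer has reach $r_1=M\kappa\sqrt d$ on nonnegative inputs, and $r_1=M\kappa$ on signed inputs. There is room for $D-\ell-1$ extra moves. In both cases the hypothesis on $\mathcal B$, with $C$ large, gives
$$r_1\,(\kappa\sqrt d)^{D-\ell-1}(\kappa/B)^{\ell-1}\ge B.\tag{1}$$

**Step 3: The schedule.** If $\kappa\ge B$, make the moves in any order and use level 1 in each. Every layer then has reach at least $B$.

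Suppose that $\kappa<B$. Make an extra move when $r<B$ and a target move otherwise, and stop once $\ell-1$ target moves have been made and $r\ge B$. Since $\kappa/B<1$, inequality (1) shows that $r\ge B$ after $D-\ell-1$ extra moves and at most $\ell-1$ target moves. So no further extra move is ever required, and the schedule fits in the network. Make any remaining hidden layers mixing at level $B$, which keeps the reach at least $B$.

Within the schedule, target moves decrease $r$ and extra moves start from $r<B$. Hence $r\le\max\{M,B\}\kappa\sqrt d\le MB^2\sqrt d$ throughout, which gives the promised bound on the levels. ∎

Using only mixing layers gives the following version for Euclidean balls.

**Lemma 5 (linear forms).** *Let $D\ge2$, $w\ge Cd\log(HMdD/\eta)$ and $1\le H\le M\sqrt d\,(\Gamma/C_0)^{D-1}$. Allow $g$ up to $w$ outputs. With probability at least $1-\eta$, for every choice of integer vectors $\mathbf a_j$ with $\|\mathbf a_j\|\le H$, some pruning has outputs $\langle\mathbf a_j,\mathbf x\rangle$ for all $\mathbf x\ge0$.*

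*Proof.* Choose $C_0$ so that $\kappa\sqrt d\ge\Gamma/C_0$ after padding. Make every hidden layer mixing for $\mathbf x$, with levels $\rho_1=M$ and $\rho_{t+1}=\min\{\lceil H\rceil,\lfloor2\kappa\sqrt d\,\rho_t\rfloor\}$. Lemma 4 and a union bound over the neurons allow this. By induction, $\rho_t\ge\min\{H,M(\kappa\sqrt d)^{t-1}\}$. The outputs realize all integer forms of norm at most $2\kappa d\rho_{D-1}$, and this is at least $H$. ∎

*Sketch of proof of the upper bounds in Theorems 3 and 4.* Rounding a matrix at random to a grid of spacing $c\epsilon/\sqrt d$ changes it by at most $\epsilon$ in operator norm. Lemma 5 then gives the term $\Phi_D$. To keep $\log d$ and $\log M$ out of the width, we stop the descent of Theorem 1 as soon as the accuracy suffices. For Theorem 4, we use Lemma 5 once to produce copies of the input at geometrically spaced scales. Each target layer can then be applied to all the copies with small integer weights, and the copies remain consistent. Appendix B gives the full proofs.

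### 4.2 Previous Results as Special Cases

**Corollary 1.** *If $D=2\ell$ and $w\ge C\big(d\log\frac\ell{\epsilon\eta}+\ell\delta^2\sqrt d/\epsilon\big)$, then with probability at least $1-\eta$ every $f\in\mathcal F_{\ell,d}$ is $\epsilon$-approximated by a pruning of $g$.*

*Proof.* Keep $d$ neurons in every second layer. Apply Theorem 3(a) to each pair of layers, with error $\epsilon/(2\ell)$ and failure probability $\eta/\ell$. By homogeneity the scales combine into one. Since $\sigma$ and the $\mathbf W_i$ are 1-Lipschitz, the total error is at most $(1+\epsilon/(2\ell))^\ell-1\le\epsilon$. ∎

Up to the extra layer for signed inputs, the continuous case is the bound of Pensia et al. [2020] without its $\log d$. The binary case improves the leading term of Diffenderfer and Kailkhura [2021] by a factor of $d$.

To recover the setting of Kumar and Natale [2026], take $D=2\ell$ and $B=M^2$ in Theorem 2(a). The budget condition for signed inputs then follows from the width condition. Dividing each random layer by $M$ shows that width $O(d\log(d\ell/(\delta\eta)))$ represents every target with weights in $[-1,1]\cap\delta^2\mathbb Z$. The representation is exact, holds on all inputs, and needs no output scale.

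## 5 Lower Bounds

A small feature of the target forces $\lambda$ to be small, because an $M$-network maps $\mathbb Z^d$ into $\mathbb Z^d$. The network must then stretch the remaining directions by a large factor. The next lemma limits how much it can stretch all of them at once.

**Lemma 6.** *Let a ReLU network have depth $D\ge2$, hidden widths at most $w$, $n$ inputs, $n$ outputs, and weights of magnitude at most $M$. On each linear piece, its Jacobian $\mathbf J$ satisfies*
$$|\det\mathbf J|^{1/n}\le M\sqrt n\Big(\frac{Mw}{\sqrt n}\Big)^{D-1}.$$

*Proof.* The Jacobian is a product of the $D$ weight matrices, with the rows of inactive neurons set to zero. Let $\pi(\mathbf A)$ be the geometric mean of the $n$ largest singular values of $\mathbf A$, padded with zeros if necessary. Then $\pi$ is submultiplicative, since $\pi(\mathbf A)^n$ is the norm of the $n$-th exterior power of $\mathbf A$. By the AM–GM inequality, $\pi(\mathbf A)\le\|\mathbf A\|_F/\sqrt n$. This is at most $M\sqrt w$ for the first and last factors, and at most $Mw/\sqrt n$ for the others. ∎

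*Proof of Theorem 2(b).* Let $n$ be the largest power of two with $2n+1\le d$, so that $n\ge d/4$. Let $\mathbf H$ be an $n\times n$ Hadamard matrix and $\mathbf x'=(x_2,\dots,x_{n+1})$. There is an $f\in\mathcal Q_{\ell,d,B}$ with
$$f(\mathbf x)=\big(x_1,\ (B\mathbf H)^\ell\mathbf x',\ \mathbf 0\big)\quad\text{for }\mathbf x\ge0.$$
Indeed, each hidden layer can store a signed vector $\mathbf y\in\mathbb R^n$ as $(\sigma(\mathbf y),\sigma(-\mathbf y))$.

Suppose that $f=\lambda\hat g$ on $\mathbb R^d_{\ge0}$. Evaluating at $\mathbf e_1$ shows that $1/\lambda$ is a nonzero integer, so $|\lambda|\le1$. Apply Lemma 6 to the inputs and outputs $2,\dots,n+1$. Since $|\det\mathbf H|^{1/n}=\sqrt n$, we get
$$(B\sqrt n)^\ell\le M^D(w/n)^{D-1}n^{D/2}.$$
Taking logarithms and using $d/4\le n\le d$ gives $\ell\log B\le\mathcal B+2D$. ∎

*Proof of Theorem 3(b).* Let $\mathbf W$ have first column $(2\epsilon/\sqrt d)\mathbf 1$, and $j$-th column $\mathbf e_j/2$ for $j\ge2$. Then $\|\mathbf W\|\le1$. Its entries are nonnegative, so appending identity layers gives a member of $\mathcal F_{\ell,d}$ that equals $\mathbf W\mathbf x$ for $\mathbf x\ge0$. Suppose that an $M$-network $\hat g$ $\epsilon$-approximates it with scale $\lambda$. We show that $w\ge\Phi_D/32$.

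**Step 1: Large $\epsilon$.** The outputs of $\hat g$ lie in a subspace of dimension at most $w$. Each of $\mathbf e_2,\dots,\mathbf e_d$ is within $2\epsilon$ of this subspace. Taking the trace of the orthogonal projection onto it gives $w\ge(1-4\epsilon^2)(d-1)\ge d/4$. If $\epsilon>1/(8\sqrt d)$, then $\Phi_D\le8d$ and we are done. So assume that $\epsilon\le1/(8\sqrt d)$.

**Step 2: The scale is small.** If $\lambda\ge4\epsilon/\sqrt d$, the first column of $\mathbf W$ is at distance $2\epsilon$ from $\lambda\mathbb Z^d$. But $\lambda\hat g(\mathbf e_1)\in\lambda\mathbb Z^d$. Hence $\lambda<4\epsilon/\sqrt d$.

**Step 3: The image is large.** Let $n=d-1$, and let $F$ be the restriction of $2\lambda\hat g$ to the inputs and outputs $2,\dots,d$. Let $\mathcal K\subset\mathbb R^n$ be the ball of radius $r=1/(2\sqrt n)$ centered at $r\mathbf 1$. Its points are nonnegative and have norm at most 1. Therefore $\|F(\mathbf x)-\mathbf x\|\le2\epsilon\le r/2$ on $\mathcal K$.

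For $\mathbf y$ in the concentric ball of radius $r/2$, the map $\mathbf x\mapsto\mathbf y+\mathbf x-F(\mathbf x)$ sends $\mathcal K$ into itself. By Brouwer's theorem it has a fixed point, so $\mathbf y\in F(\mathcal K)$. Thus $\operatorname{vol}F(\mathcal K)\ge2^{-n}\operatorname{vol}\mathcal K$, and some linear piece of $F$ has $|\det|^{1/n}\ge1/2$.

**Step 4: Conclusion.** By Lemma 6 and Step 2,
$$M\sqrt n\Big(\frac{Mw}{\sqrt n}\Big)^{D-1}\ge\frac1{4\lambda}\ge\frac{\sqrt n}{16\epsilon}.$$
Since $n\ge d/2$, this gives $w\ge\Phi_D/(16\sqrt2)$. ∎

The bound $w\ge\Phi_D/32$ says that $M(32\Gamma)^{D-1}\ge1/\epsilon$. In Theorem 4 we have $M\le\Gamma$, so its lower bound follows.

*Proof of Theorem 3(c).* We follow Pensia et al. [2020], allowing for the scale. By a volume comparison, the unit ball of the operator norm contains a $6\epsilon$-separated set of at least $(6\epsilon)^{-d^2}$ matrices. Splitting a vector into its positive and negative parts shows that any two of them differ by at least $6\epsilon/\sqrt2>4\epsilon$ on some nonnegative unit vector.

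There are at most $2^{2dw}$ prunings. For each of them, the multiples $\lambda\hat g$ that approximate some target have supremum norm at most 2 on the domain. They are therefore within $\epsilon$ of one of at most $3/\epsilon$ functions. Each such function is within $2\epsilon$ of at most one of the separated matrices. Hence $2^{2dw}\cdot3/\epsilon\ge(6\epsilon)^{-d^2}$, which gives the claim for $d\ge2$ and $\epsilon\le1/100$. ∎

## 6 Conclusion

Above logarithmic overparameterization, the existence of exact quantized tickets is governed by a single bit budget, and pruning a random network attains that budget up to a constant factor in width. The same methods give the precision threshold for approximating a layer at every depth, and the complete optimal width at depth two.

Three questions are not settled here. For $D\ge3$ we do not treat widths below $d\log(1/\epsilon)$. On signed inputs our bounds for exact representation differ by a further $\frac12\log d$ bits in total, which the $O(D)$ term absorbs only when $D\ge\log d$. Finally, the depth bounds of Theorem 4 differ by an additive $O(\ell)$, besides the constant factor in $\Gamma$.

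## Appendix A: RSSP Results

*Proof of Lemma 1.* Let $N=\max\{1,\lfloor\rho M/4\rfloor\}\ge\rho M/8$ and $Z=m_1u_1+m_2u_2$.

**Step 1: Pairs of products are spread out.** We claim that, for an absolute $\alpha>0$,
$$\mathbb P(Z=z)\ge\alpha/N\quad\text{for all integers }|z|\le N.\tag{2}$$
If $\rho M<4$, there are finitely many cases and the claim is clear. Assume that $\rho M\ge4$.

Since $m_i$ is symmetric, $\mathbb P(m_iu_i=t)\ge\frac12\mathbb P(m_iX_i=t)$ for every $t$, where $X_i\sim\mu_\rho$. So it suffices to treat $m_1X_1+m_2X_2$. This expression is symmetric in the two alphabets, and we may assume $\rho\le M$.

Consider the event that $X_1,X_2$ are coprime and $\rho/2\le X_1\le X_2\le\rho$. Its probability is positive for each $\rho$. It has a positive limit as $\rho\to\infty$, because coprime pairs have density $6/\pi^2$. So it is bounded below by a constant.

On this event, at least $\lfloor M/X_2\rfloor\ge M/(2\rho)$ integers $m_1\in[-M/2,M/2]$ satisfy $m_1X_1\equiv z\pmod{X_2}$. For each of them, $m_2=(z-m_1X_1)/X_2$ is an integer of magnitude at most $M$. The conditional probability of hitting $z$ is thus at least $1/(18\rho M)$, which proves (2).

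**Step 2: Covering a short interval.** We use Lueker's growth process. Pair the samples to obtain independent copies $Z_1,\dots,Z_{2t}$ of $Z$, where $t=\lfloor n/4\rfloor$. Put $I=\{0,\dots,N-1\}$ and
$$A_0=I\cap[0,\Delta],\qquad A_{j+1}=A_j\cup\big((A_j+Z_{j+1})\cap I\big).$$
Every point of $A_j$ is within $\Delta$ of a subset sum of $Z_1,\dots,Z_j$. The sizes $v_j=|A_j|$ satisfy $v_{j+1}\le2v_j$, and (2) gives
$$\mathbb E[v_{j+1}-v_j\mid A_j]\ge\alpha v_j(N-v_j)/N.$$
Let $\phi_j=N/v_j-1$. Then $\phi_j-\phi_{j+1}\ge N(v_{j+1}-v_j)/(2v_j^2)$, so
$$\mathbb E[\phi_{j+1}\mid A_j]\le(1-\alpha/2)\phi_j.$$

We have $\phi_0\le N/(\Delta+1)$. If some $y\in I$ is farther than $\Delta$ from $A_t$, then $y-\Delta,\dots,y$ all lie in $I\setminus A_t$, and so $\phi_t\ge(\Delta+1)/N$. By Markov's inequality, every point of $I$ is within $2\Delta$ of a subset sum of $Z_1,\dots,Z_t$, except with probability at most $(N/(\Delta+1))^2e^{-\alpha t/2}$.

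**Step 3: Extending the range.** By (2) and a Chernoff bound, except with probability $2e^{-\alpha t/16}$, at least $\alpha t/4$ of $Z_{t+1},\dots,Z_{2t}$ lie in $[N/2,N]$, and at least $\alpha t/4$ lie in $[-N,-N/2]$. Given an integer $|z|\le\alpha tN/8$, subtract those of the same sign as $z$, one at a time, until the remainder lies in $I$. There are enough of them, and steps of size at most $N$ cannot jump over $I$. Step 2 handles the remainder. The lemma follows for $C_1$ large and $c_1$ small. ∎

*Proof of Lemma 2.* We use the small-ball method of Koltchinskii and Mendelson [2015]. Fix a unit vector $\boldsymbol\theta$, and let $Y=\langle\mathbf u_1-\mathbf u_2,\boldsymbol\theta\rangle/\rho$. An entry of law $\mu_\rho^+$ is zero with probability at least $1/2$, and at least $\rho/2$ with probability at least $1/4$. Hence $\mathbb EY^2\ge1/16$. The entries of $(\mathbf u_1-\mathbf u_2)/\rho$ are independent, symmetric and bounded by 1, so $\mathbb EY^4\le3$.

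The Paley–Zygmund and triangle inequalities now give $\mathbb P(|\langle\mathbf u_1,\boldsymbol\theta\rangle|\ge c\rho)\ge c$. Independently, $m_1$ has either prescribed sign and magnitude at least $M/2$ with probability at least $1/4$. So, for an absolute $\beta>0$ and every unit $\boldsymbol\theta$,
$$\mathbb P\big(\langle m_1\mathbf u_1,\boldsymbol\theta\rangle\ge\beta\rho M\big)\ge\beta.$$

Halfspaces in $\mathbb R^s$ have VC dimension $s+1$. By the Vapnik–Chervonenkis inequality, each of these halfspaces contains at least $\beta n/2$ of the vectors $m_i\mathbf u_i$, except with probability at most $8(en/(s+1))^{s+1}e^{-n\beta^2/128}$. This is at most $e^{-c_2n}$ when $n\ge C_2s$, for suitable constants.

The convex set $\{\sum_iy_im_i\mathbf u_i:\mathbf y\in[0,1]^n\}$ has support function $\sum_i\sigma(\langle m_i\mathbf u_i,\boldsymbol\theta\rangle)$. On the good event this is at least $\beta^2n\rho M/2$ in every unit direction, so the set contains the ball of that radius. ∎

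## Appendix B: Approximation Results

We use a standard fact. Suppose that a random $d\times d$ matrix $\mathbf E$ satisfies $\mathbb E\exp(t\,\mathbf y^T\mathbf E\mathbf z)\le\exp(\tau^2t^2)$ for all real $t$ and all unit vectors $\mathbf y,\mathbf z$. Then
$$\|\mathbf E\|\le C_3\tau\sqrt d\quad\text{with positive probability}.\tag{3}$$
Indeed, $\|\mathbf E\|$ is at most twice the maximum of $\mathbf y^T\mathbf E\mathbf z$ over a $1/4$-net of the sphere of size $9^d$, and a union bound applies. By Hoeffding's lemma, independent unbiased rounding of the entries satisfies the hypothesis with $\tau=1$. So every real $d\times d$ matrix is within $C_3\sqrt d$ of an integer matrix in operator norm.

*Proof of Theorem 3(a).* Let $\mathbf W$ be the target matrix.

**Step 1: The case $1/\epsilon>M^2\sqrt d$.** Put $R=C_3\sqrt d/\epsilon$, and choose an integer matrix $\mathbf A$ with $\|\mathbf A-R\mathbf W\|\le\epsilon R$. Its rows have norm at most $H=2R$. Since $M,d\le\epsilon^{-2}$, the width hypothesis of Lemma 5 holds. The assumption $w\ge C\Phi_D$ says that $\Gamma^{D-1}\ge C^{D-1}/(M\epsilon)$, which gives $H\le M\sqrt d\,(\Gamma/C_0)^{D-1}$. So a pruning computes $\mathbf A\mathbf x$, and we take $\lambda=1/R$.

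From now on, assume that $1/\epsilon\le M^2\sqrt d$.

**Step 2: Reduction to depth two.** Let $a=\lceil M/2\rceil$. Suppose that a neuron of layer $t$ outputs $\alpha a^tx_j$, with $\alpha\in[1,2]$. The weights $m$ with $\alpha m/a\in[1,2]$ include all integers in $[a/\sqrt2,a]$ or all integers in $[a,\min\{\sqrt2a,M\}]$. Either set has $\mu_M$-probability at least a constant.

For $j=1,\dots,d$ in turn, choose an unused neuron of the next layer that is joined by such a weight, and keep only that edge. This succeeds through $D-2$ layers except with probability $Dde^{-cw}\le\eta/2$. Layer $D-2$ then outputs $a^{D-2}\alpha_jx_j$ with $\alpha_j\in[1,2]$. It remains for the last two layers to approximate $\mathbf W\operatorname{diag}(\alpha_j)^{-1}$, which has norm at most 1, to within $\epsilon/2$.

After halving $\epsilon$ and $\eta$, we may thus assume $D=2$ and $1/\epsilon\le2M^2\sqrt d$. Make the hidden layer mixing at level $M$, and put $R=\gamma wM^2/2$ and $\lambda=1/R$. For large $k$ we have $R\ge4M^2$ and $\epsilon R\ge2C_3\sqrt d$. Let $d_0$ be a large constant.

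**Step 3: The case $d\le\max\{d_0,(\epsilon\eta)^{-4}\}$.** Choose an integer matrix $\mathbf A$ within $\epsilon R/2$ of $R\mathbf W$. Its rows have norm at most $\gamma wM^2$. Put $\Delta=\lfloor\epsilon M^2/d\rfloor$. Then $M^2/(\Delta+1)\le d/\epsilon$ and $\log d=O(\log\frac1{\epsilon\eta})$, so Theorem 1 applies to each output neuron. The total failure probability is at most $de^{-\gamma k}\le\eta$. The pruned network computes $\mathbf A$ up to entrywise error $2\Delta$, hence up to operator error $2\Delta d\le\epsilon R/2$.

**Step 4: The remaining case.** Use the dictionary whose cut-off $s_0$ is the least power of two with $s_0\ge\epsilon^2d$. It fits in the layer, because $\log(d/s_0)\le2\log(1/\epsilon)$. Since $s_0\ge\sqrt d$, Lemma 2 holds for all groups of the first two kinds and all output neurons, except with probability $3d^2e^{-c\sqrt d}\le d^{-1/4}\le\eta$.

Run the descent in the proof of Theorem 1 on each row of $R\mathbf W$; it does not require integer targets. In its last round, keep the random roundings of Lemma 3, independently for each row $i$ and each block $T$ of size $s_0$. Let $\mathbf E$ be the residual matrix. For unit vectors $\mathbf y,\mathbf z$,
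$$\mathbb E\exp(t\,\mathbf y^T\mathbf E\mathbf z)\le\prod_{i,T}\exp\big(5s_0M^4t^2y_i^2\|\mathbf z_T\|^2\big)=\exp(5s_0M^4t^2).$$
By (3) and $s_0\le2\epsilon^2d$, some outcome has $\|\mathbf E\|\le\sqrt{10}\,C_3\,\epsilon dM^2$. This is at most $\epsilon R$ for large $k$. ∎

*Proof of the upper bound in Theorem 4.* The hypothesis makes $w/d$ at least a large constant times $\log(w/\epsilon)$. Also, $\ell\le D\le w$.

Suppose first that $2\ell/\epsilon\le M^2\sqrt d$. Split $g$ into $\ell$ parts of depth at least two. At error $\epsilon/(2\ell)$, the term $\Phi$ of each part is at most $d$. So Theorem 3(a) applies to each part with $\eta=1/(w\ell)$, and we conclude as in Corollary 1.

Otherwise $\log M=O(\log(w/\epsilon))$. Put $q=Mw$, let $n$ be the least integer with $q^n\ge\ell\sqrt d/\epsilon$, and let $d'=(n+1)d$. Then $q^n\le q^3/\epsilon$ and $(n+1)\log q=O(\log(w/\epsilon))$. Hence $w/d'$ is at least a large constant times $\log q$. In particular, $q\ge4d'$.

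**Step 1: Scaled copies of the input.** For large $w/d$ we have $\Gamma/C_0\ge\sqrt q$. So $D_1=D-5\ell$ satisfies $(\Gamma/C_0)^{D_1-1}\ge q^3/\epsilon\ge q^n$. By Lemma 5 with $H=q^n$ and $\eta=1/(2w)$, the first $D_1$ layers can be pruned to output $(q^{n-i}\mathbf x)_{0\le i\le n}$ on $d'$ fixed neurons.

**Step 2: An integer network acting on the copies.** For each target matrix $\mathbf W$ and each $0\le i\le n$, expand in base $q$:
$$q^{2-i}\mathbf W=\sum_{j=0}^nq^{-j}\mathbf A_{ij}+\mathbf E_i.$$
Here $\mathbf A_{i0}$ has integer entries of magnitude at most $q^2$, the other $\mathbf A_{ij}$ have integer entries in $[0,q)$, and $\mathbf E_i$ has entries in $[0,q^{-n})$. The block matrices $(\mathbf A_{ij})$ define a network in $\mathcal Q_{\ell,d',q^2}$.

Write its state after $t$ layers as $q^{n+2t}(\mathbf y_0,\dots,\mathbf y_n)$, and let $\mathbf h_t$ be the state of the target. We claim that, for $\mathbf x\ge0$ with $\|\mathbf x\|\le1$,
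$$\|\mathbf y_j-q^{-j}\mathbf y_0\|_\infty\le q^{-n}\ \text{ for all }j,\qquad\|\mathbf y_0-\mathbf h_t\|\le t\sqrt d\,q^{-n}.\tag{4}$$
This holds at $t=0$. If it holds at $t<\ell$, then $\|\mathbf y_0\|\le2$, and
$$q^{-2}\sum_j\mathbf A_{ij}\mathbf y_j-q^{-i}\mathbf W\mathbf y_0=q^{-2}\Big(\sum_{j\ge1}\mathbf A_{ij}(\mathbf y_j-q^{-j}\mathbf y_0)-\mathbf E_i\mathbf y_0\Big).$$
The entries on the right are at most $q^{-2}(ndq+2d)q^{-n}\le q^{-n}/2$ in absolute value. So each new $\mathbf y_i$ is entrywise within $q^{-n}/2$ of $q^{-i}\sigma(\mathbf W\mathbf y_0)$, where $\sigma$ is omitted in the last layer. This gives (4) at $t+1$. At $t=\ell$ we keep only the block $i=0$, which is within $\epsilon$ of $f(\mathbf x)$ after scaling by $\lambda=q^{-n-2\ell}$.

**Step 3: Realizing the integer network.** Apply Theorem 2(a) to the last $5\ell$ layers, with dimension $d'$, $B=q^2$ and $\eta=1/(2w)$, ignoring the outputs that are not needed. The width hypothesis holds because $w/d'$ is a large multiple of $\log q$. The budget satisfies
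$$\mathcal B\ge2\ell\log(Mw)+(3\ell-1)\log(w/d')\ge\ell\log B+5C\ell.$$
So these layers contain the network of Step 2. A union bound over Steps 1 and 3 completes the proof. ∎

*Proof of Remark 2.* For signed inputs, choose the edges of one extra layer as in Step 2 of the proof of Theorem 3(a), now with both signs. This produces $2a\mathbf z$, where $\mathbf z=\frac12\operatorname{diag}(\alpha_j)(\sigma(\mathbf x),\sigma(-\mathbf x))$ is nonnegative and $\|\mathbf z\|\le\|\mathbf x\|$. Then $f(\mathbf x)=2\sqrt2\,f'(\mathbf z)$, where $f'$ has first matrix $[\mathbf W_1,-\mathbf W_1]\operatorname{diag}(\alpha_j)^{-1}/\sqrt2$, of norm at most 1. Apply the theorems to $f'$ with $(2d,\epsilon/3)$ in place of $(d,\epsilon)$.

For a weight $\xi$ uniform on $[-1,1]$, the integer nearest to $(M+\frac12)\xi$ has law $\mu_M$. Fix $w$ and $D$, and apply Theorem 3(a) with error $\epsilon/2$ to these rounded weights. For large $M$ we have $\Phi_D\le d$, and the proof uses the scale of Steps 2–4, for which $\lambda M^D$ stays bounded as $M\to\infty$. The same masks, applied to the real weights with scale $\lambda M^D$, give outputs that differ by $O(1/M)$, uniformly over masks and over inputs in the unit ball. Taking $M$ large gives error at most $\epsilon$. ∎
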